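# On the Complexity of Hilbert Bases of Simplicial Cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove that, if the exponential time hypothesis holds, no algorithm finds the Hilbert basis of a simplicial cone in time polynomial in the total size $M$ of input and output. The same then holds for the minimal total dual integral system of such a cone, and total dual integrality of a system defining such a cone cannot be tested in polynomial time. For simplicial cones with denominator $d$ we solve these problems in time $M^{O(d)}$. Under the same hypothesis, this exponent is best possible up to a factor $O(\log d)$.

## 1. INTRODUCTION

Let $K$ be a pointed polyhedral cone in $\mathbb R^n$ (all cones are rational, and logarithms have base 2). A nonzero integral vector in $K$ is *irreducible* if it is not the sum of two nonzero integral vectors in $K$. The irreducible vectors form the *Hilbert basis* of $K$. This is the unique minimal set whose nonnegative integral combinations are exactly the integral vectors in $K$. If the rows of an integral matrix $A$ generate the cone $K$, then $Ax\le0$ is total dual integral (t.d.i.) if and only if the Hilbert basis occurs among these rows.

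Extending work of Giles and Pulleyblank [7], Schrijver [17] showed that a full-dimensional polyhedron has a unique minimal t.d.i. system with integral left hand sides. It is obtained by putting together the Hilbert bases of the normal cones. He asked for an efficient way to find this system, and in particular to find the Hilbert basis of a cone from its generators. Already in the plane the answer may be exponentially long. So the most one can ask for is an *output-polynomial* algorithm, whose running time is polynomial in the sizes of input and output together.

In fixed dimension, Cook, Lovász and Schrijver [4] test total dual integrality in polynomial time, and Barvinok and Woods [1] compute a short generating function for the Hilbert basis. In variable dimension, the test is co-NP-complete (Ding, Feng and Zang [5]), even for systems $Ax\le 0$ (Pap [16]). Pap's theorem excludes an output-polynomial algorithm for arbitrary generators, unless P = NP. Henk and Weismantel [9] and Durand, Hermann and Juban [6] give further hardness results, among them the hardness of testing irreducibility.

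We consider the basic case of a *simplicial* cone, that is, one generated by $n$ linearly independent vectors. Here the facets and the whole face lattice are known from the start, and only the arithmetic remains. It is the case to which triangulation methods reduce the general problem [2, 3]. Since triangulating may greatly enlarge the Hilbert bases, hardness for general cones does not carry over. There is also evidence in favour of an algorithm: the problem generalizes listing the circuits of a binary matroid, which can be done in output-polynomial time [14]. As far as we know, the simplicial case has remained open.

We study two problems.

- **(F)** Given the generators of a simplicial cone, *find* its Hilbert basis. Equivalently, find the minimal t.d.i. system of the polar cone.
- **(T)** Given an integral matrix $A$ whose rows generate a simplicial cone, *test* whether $Ax\le0$ is t.d.i.

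In both, $M$ denotes the total binary size of input and output, and $N$ the number of vectors in the Hilbert basis. Let $g_1,\dots,g_n$ be the primitive integral vectors on the extreme rays, and write $x=\sum_i\lambda_i(x)g_i$. Then $\lambda_i(\mathbb Z^n)=d_i^{-1}\mathbb Z$ for some positive integer $d_i$. We call $d=\max_i d_i$ the *denominator* of the cone.

In Section 2 we show that the exponential time hypothesis rules out the running times

$$M^{o(\log M/(\log\log M)^2)}\qquad\text{and}\qquad M^{O(1)+o(d/\log d)} \tag{1}$$

for both problems, even for cones with $d\le\log N$. In particular, it rules out an output-polynomial algorithm. In Section 3 we solve both problems in time $M^{O(d)}$. Under the hypothesis, therefore, the complexity for cones with $d\le\log N$ is $M^{(\log M)^{1+o(1)}}$.

## 2. A LOWER BOUND

We show that a satisfiability problem with $m$ clauses can be encoded in a simplicial cone whose Hilbert basis has two parts. One part can be listed in time $2^{O(\sqrt m\log m)}$. The other part is nonempty exactly when the formula is satisfiable.

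The *exponential time hypothesis* says that, for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$. By the sparsification lemma of Impagliazzo, Paturi and Zane [11], this is equivalent to the usual statement in terms of the number of variables.

It is convenient to fix the cone and vary the lattice. Let $\Lambda\subseteq\mathbb Z^n$ be a lattice of rank $n$, and let $\Lambda_+$ be the set of its nonnegative vectors. If $\Lambda$ is given by generators or by congruences, a basis can be found in polynomial time [12]. In this basis $\Lambda$ becomes $\mathbb Z^n$, and the nonnegative orthant becomes a simplicial cone. Its Hilbert basis corresponds to the componentwise minimal nonzero vectors of $\Lambda_+$. If $r>0$ and $re_i\in\Lambda$, where $e_i$ is the $i$th unit vector, then $d_i\le r$.

We first pass from formulas to graphs by the standard reductions of Tovey [18] and Karp [13]. Replace the occurrences of each variable by separate variables, and make these equivalent by a cycle of implications. Now each literal occurs at most twice, and the number $t$ of clauses is at most $4m$. Take a vertex for each occurrence of a literal. Join two vertices if they lie in the same clause or are complementary. The resulting graph $G=(V,E)$ has maximum degree at most 4, and its stability number satisfies

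$$\alpha(G)\le t\le|V|. \tag{2}$$

Moreover, $\alpha(G)=t$ if and only if the formula is satisfiable. These properties are preserved if we add an isolated vertex and increase $t$ by one. So we may assume that

$$|E|+t=R,\qquad\text{where } R=B(B+1), \tag{3}$$

for an integer $B\ge70$ with $B=O(\sqrt m)$. As $|V|\le5\alpha(G)$, the graph has $O(B^2)$ vertices and edges.

The construction has two steps. The first gives a lattice in which every point of a certain box decomposes into simple pieces, while the largest number of pieces that fit into the box is hard to find.

Let $J$ consist of the vertices $v$ of $G$ and the incident pairs $ve$ of a vertex and an edge. Let $\Gamma$ be the lattice of all $y\in\mathbb Z^J$ with

$$y_v\equiv0\pmod 3,\qquad y_{ve}\equiv y_v\pmod2,\qquad y_{ve}+y_{we}\equiv0\pmod3, \tag{4}$$

for all vertices $v$, all incident pairs $ve$, and all edges $e=\{v,w\}$, respectively. Then $6\mathbb Z^J\subseteq\Gamma$. Call $y\in\Gamma$ *reduced* if $0\le y_j\le5$ for all $j$. Define the *weight* of $y$ by

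$$W(y)=\frac16\Big(\sum_{ve}y_{ve}+\sum_v(2-\deg v)\,y_v\Big). \tag{5}$$

A *piece* is a vector of one of the following two kinds, where all components not mentioned are zero.

- A *star* at the vertex $v$ has $y_v=3$. For each edge $e=\{v,w\}$ at $v$, the pair $(y_{ve},y_{we})$ is $(3,0)$ or $(1,2)$, the choices for different edges being independent.
- An *edge piece* at $e=\{v,w\}$ has $(y_{ve},y_{we})$ equal to $(2,4)$ or $(4,2)$.

Each piece belongs to $\Gamma$ and has weight 1. There are at most $16|V|+2|E|$ pieces.

**PROPOSITION 1.** *Each reduced vector $y$ is a sum of exactly $W(y)$ pieces. The maximum weight of a reduced vector is $|E|+\alpha(G)$.*

*Proof.* Let $y$ be reduced. Then each $y_v$ is 0 or 3. Put $I=\{v\mid y_v=3\}$. By (4), the pair $(y_{ve},y_{we})$ at an edge $e=\{v,w\}$ is one of the following, up to interchanging $v$ and $w$.

| Ends of $e$ in $I$ | Possible pairs |
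|---|---|
| none | $(0,0)$; $\quad(2,4)$; $\quad(4,2)$ |
| $v$ only | $(3,0)$; $\quad(1,2)$; $\quad(5,4)=(3,0)+(2,4)$ |
| both | $(3,3)=(3,0)+(0,3)$; $\quad(1,5)=(1,2)+(0,3)$; $\quad(5,1)=(3,0)+(2,1)$ |

Hence $y$ is the sum of one star at each vertex of $I$ and one edge piece at each edge of some set $F$. No edge of $F$ has both ends in $I$. As $W$ is linear, the number of these pieces is $W(y)$. Writing $E(I)$ for the set of edges with both ends in $I$, we have

$$W(y)=|I|+|F|\le|E|+|I|-|E(I)|\le|E|+\alpha(G). \tag{6}$$

The last inequality holds because deleting from $I$ one end of each edge in $E(I)$ leaves a stable set.

Conversely, let $I$ be a maximum stable set. At each vertex of $I$ take the star with all pairs equal to $(3,0)$. At each edge take an edge piece, with its component 2 at the end in $I$ if there is such an end. The sum is reduced and has weight $|E|+\alpha(G)$. ∎

By (2) and (3), every nonzero reduced vector $y$ satisfies

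$$1\le W(y)\le R, \tag{7}$$

and weight $R$ occurs if and only if the formula is satisfiable. The numbers $w_j=W(6e_j)$ are integers between $-2$ and $2$. Since every vector of $\Gamma$ is congruent modulo $6\mathbb Z^J$ to a reduced one, $W$ is integral on $\Gamma$.

In the second step we make the vectors of weight $R$ irreducible, by imposing a congruence modulo $R$. The difficulty is to do so without creating $2^{\Omega(R)}$ other irreducible vectors. We use the fact that $B$ and $B+1$ together generate $\mathbb Z/R\mathbb Z$, while both their sizes and their orders are only about $\sqrt R$.

For each $j\in J$, write $R-w_j$ as a sum of terms equal to $B$ or $B+1$, as follows.

- If $w_j\ge0$, take $w_j$ terms $B$ and $B-w_j$ terms $B+1$.
- If $w_j<0$, take $B+1+w_j$ terms $B$ and $-w_j$ terms $B+1$.

Denote these terms by $\sigma_c$ $(c\in C_j)$, where the index sets $C_j$ are disjoint. So

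$$w_j+\sum_{c\in C_j}\sigma_c=R. \tag{8}$$

Let $C$ be the union of the $C_j$, and put $n=|C|$. Then $n=O(B^3)$. For $y\in\mathbb Z^J$ and $s\in\mathbb Z^C$, let $[y,s]\in\mathbb Z^C$ be the vector with components

$$[y,s]_c=y_j+6s_c\qquad(j\in J,\ c\in C_j). \tag{9}$$

Write $\sigma s=\sum_c\sigma_cs_c$ and $|s|=\sum_cs_c$. Our lattice is

$$\Lambda=\{[y,s]\mid y\in\Gamma,\ s\in\mathbb Z^C,\ W(y)\equiv\sigma s\pmod R\}. \tag{10}$$

It is the linear image of a lattice given by congruences, so a basis can be found in time polynomial in $B$. It contains $6(R/\sigma_c)e_c$ for each $c$. Hence it has rank $n$, and the corresponding cone has denominator

$$d\le6(B+1). \tag{11}$$

Any two representations (9) of the same vector are connected by steps which add 6 to some $y_j$ and subtract 1 from all $s_c$ with $c\in C_j$, or conversely. By (8), such a step changes $W(y)-\sigma s$ by $\pm R$. So the congruence in (10) does not depend on the representation. It follows that the vectors of $\Lambda_+$ are exactly the vectors

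$$[y,s]\quad\text{with } y\text{ reduced},\quad s\ge0,\quad W(y)\equiv\sigma s\pmod R, \tag{12}$$

and that this representation is unique. From now on we use only this representation.

Call a nonzero vector (12) *short* if $W(y)\le B+1$ and $|s|\le2B$. Call it *full* if $W(y)=R$ and $s=0$. No vector is both.

**PROPOSITION 2.** *The lattice $\Lambda$ has the following properties.*

(i) *Full vectors exist if and only if the formula is satisfiable, and each of them is irreducible.*

(ii) *Each vector in $\Lambda_+$ which is not full is a sum of short vectors.*

(iii) *There are at most $2^{O(B\log B)}$ short vectors, and they can be listed in time $2^{O(B\log B)}$.*

(iv) *The number $N$ of irreducible vectors satisfies $d\le\log N$.*

*Proof.* (i) The first assertion was noted after (7). Suppose the full vector $[y,0]$ is the sum of two nonzero vectors $[y',s']$ and $[y'',s'']$ of $\Lambda_+$. All its components are at most 5, so $s'=s''=0$ and $y=y'+y''$. By (7) and (12), both $y'$ and $y''$ have weight $R$. This contradicts $W(y)=R$.

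(ii) Let $x=[y,s]\in\Lambda_+$ be nonzero and not full. We use induction on the sum of its components. It suffices to subtract a short vector so that the remainder lies in $\Lambda_+$ and is not full. By (7) and (12) we have $s\ne0$.

First suppose that $W(y)\ge B+1$. Choose $c$ with $s_c\ge1$. By Proposition 1, $y$ is a sum of $W(y)\ge\sigma_c$ pieces. Let $y'$ be the sum of $\sigma_c$ of these pieces. Then $y'$ and $y-y'$ are reduced, and $[y',e_c]$ is a short vector of $\Lambda_+$. The remainder $[y-y',s-e_c]$ lies in $\Lambda_+$. It is not full, since $W(y-y')<R$.

Next suppose that $W(y)\le B$. If $|s|\le2B$, then $x$ itself is short. Otherwise

$$\sum_{c:\ \sigma_c=B}s_c\ge B+1\qquad\text{or}\qquad\sum_{c:\ \sigma_c=B+1}s_c\ge B. \tag{13}$$

In either case there is an integral vector $s'$ with $0\le s'\le s$, $\sigma s'=R$ and $|s'|\le B+1$. So $[0,s']$ is short. The remainder $[y,s-s']$ lies in $\Lambda_+$, and it is not full, since $W(y)<R$.

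(iii) A short vector is determined by at most $B+1$ pieces and at most $2B$ elements of $C$, with repetitions allowed. The number of choices is at most

$$(16|V|+2|E|+1)^{B+1}(n+1)^{2B}=2^{O(B\log B)}, \tag{14}$$

and for each choice we can check (12) in polynomial time.

(iv) For each $j$ fix an element $c(j)\in C_j$ with $\sigma_{c(j)}=B+1$. For a subset $X$ of $J$ with $|X|=B$, the vector $x=6\sum_{j\in X}e_{c(j)}$ lies in $\Lambda_+$. Let $[y',s']\le x$ be another vector of $\Lambda_+$. Since $x$ has a zero component in each $C_j$, we have $y'=0$. Then $(B+1)|s'|$ is divisible by $R$, so $|s'|$ is $0$ or $B$. Hence $x$ is irreducible.

By (2) and (3) we have $|J|\ge R$. Therefore $N\ge\binom RB\ge(B+1)^B$. As $B\ge70$, this gives $\log N\ge6(B+1)$, and (11) completes the proof. ∎

The lower bound now follows from Proposition 2.

**THEOREM 3.** *Assume the exponential time hypothesis. Then there is an $\varepsilon>0$ such that neither* (F) *nor* (T) *can be solved in time*

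$$O\big(M^{\varepsilon\log M/(\log\log M)^2}\big), \tag{15}$$

*nor, for any constant $c$, in time*

$$O\big(M^{c+\varepsilon d/\log(d+1)}\big). \tag{16}$$

*This remains true if only cones with $d\le\log N$ are admitted.*

*Proof.* Given a formula with $m$ clauses, construct $\Lambda$ and the corresponding simplicial cone $K$. By Proposition 2(iv), $K$ is admitted whether or not the formula is satisfiable.

Let $A$ be the matrix whose rows are the short vectors, written in the chosen basis of $\Lambda$. These rows generate $K$, since the vectors $6(R/\sigma_c)e_c$ are short. By Proposition 2(i) and (ii),

$$Ax\le0\text{ is t.d.i.}\iff\text{the formula is unsatisfiable.} \tag{17}$$

By Proposition 2(iii), there is an absolute constant $a\ge1$ such that $M_0=2^{aB\log B}$ bounds the time needed to construct $A$ and the generators of $K$, and also their total size.

For $M\le M_0$ and $d\le6(B+1)$, each of (15) and (16) is at most

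$$T_0=2^{b\varepsilon B^2+O(B\log B)}, \tag{18}$$

where $b$ is an absolute constant. For (15) this follows from $\log M_0/\log\log M_0\le aB$. For (16) it follows from $d/\log(d+1)=O(B/\log B)$.

So by (17), an algorithm for (T) with either running time decides satisfiability within $T_0$ further steps.

Given an algorithm for (F) with either running time, we apply it to $K$ and stop it after $T_0$ steps (a standard device for enumeration problems; cf. [15]). If the formula is unsatisfiable, the Hilbert basis occurs among the rows of $A$. Then $M\le M_0$, and the algorithm finishes in time. So if it does not finish, the formula is satisfiable. If it does finish, the formula is satisfiable if and only if the output contains a full vector.

Since $B^2=O(m)$, in all cases we decide satisfiability in time $2^{b'\varepsilon m+o(m)}$, where $b'$ is an absolute constant. For $\varepsilon<\delta/b'$ this contradicts the hypothesis. ∎

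Without any hypothesis, the proof shows that an algorithm for (F) or (T) which is polynomial in $M$ would decide 3-CNF satisfiability in time $2^{O(\sqrt m\log m)}$.

The systems (17) are very close to being t.d.i. By Proposition 2(ii), only finitely many integral vectors $w\in K$ admit no integral solution of $y\ge0$, $yA=w$. All of them admit a half-integral solution, since $2w$ is reducible and hence not full. Schrijver [17, Theorem 3] characterized total dual integrality by two conditions: the existence of dyadic dual solutions, and the possibility of passing from half-integral to integral ones. The first always holds for our systems, so the difficulty lies entirely in the second.

The construction also has two consequences in algebra. First, $\Lambda_+$ consists of the exponent vectors of the monomials invariant under a finite group of diagonal matrices. This group is generated by the matrices $\operatorname{diag}(e^{2\pi iu_1},\dots,e^{2\pi iu_n})$, where $u$ runs through a basis of the dual lattice of $\Lambda$. So, under the exponential time hypothesis, the minimal monomial generators of the invariant ring of a finite diagonal group cannot be listed in output-polynomial time.

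Secondly, let $S$ be the semigroup generated by the short vectors, and let $k$ be a field. The ring $k[\Lambda_+]$ is normal and Cohen–Macaulay, by Hochster's theorem [10]. The quotient $k[\Lambda_+]/k[S]$ has finite length, equal to the number of full vectors. If this quotient is nonzero, then $k[S]$ has depth 1 by the depth lemma, so it is neither normal nor Cohen–Macaulay. Hence the lower bounds of Theorem 3 also apply to testing either property for a simplicial affine semigroup ring given by its generators.

## 3. CONES WITH SMALL DENOMINATORS

We show that the bound (16) is nearly attained. We add one coordinate at a time, as in the project-and-lift method of Hemmecke [8]. To keep all intermediate sets no larger than the output, we store only nonnegative irreducible vectors, and we combine up to $d$ of them at once. For $d=2$ the underlying rule is the circuit elimination in binary matroids used by Khachiyan, Boros, Elbassioni, Gurvich and Makino [14].

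Let $K$ be a simplicial cone with denominator $d$. The map

$$x\mapsto(d_1\lambda_1(x),\dots,d_n\lambda_n(x))$$

takes $K$ to the nonnegative orthant. It takes $\mathbb Z^n$ to a lattice $\Lambda\subseteq\mathbb Z^n$ containing each $d_ie_i$. Let $\Lambda_k$ be the projection of $\Lambda$ onto the first $k$ coordinates. Let $H_k$ be the set of minimal nonzero nonnegative vectors in $\Lambda_k$. Thus $H_0$ is empty, and $H_n$ corresponds to the Hilbert basis of $K$.

Fix $k\ge1$, and let $r$ be the least positive integer with $re_k\in\Lambda_k$. Then $r\le d$. Each $u\in\Lambda_{k-1}$ is the projection of a unique vector $u^*\in\Lambda_k$ whose last component lies in $\{0,\dots,r-1\}$. For a nonnegative $x\in\Lambda_k$, put $\|x\|=x_1+\cdots+x_{k-1}$.

**PROPOSITION 4.** *The set $H_k$ contains $re_k$ and all vectors $u^*$ with $u\in H_{k-1}$. For any other $x\in H_k$, the vector $x+re_k$ is a sum of at most $r$ vectors $z\in H_k$ with $\|z\|<\|x\|$.*

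*Proof.* The vector $re_k$ is minimal by the choice of $r$. Let $u\in H_{k-1}$, and let $z\in\Lambda_k$ satisfy $0\le z\le u^*$. The projection of $z$ is $0$ or $u$, and $z_k<r$. So $z$ is $0$ or $u^*$, which proves that $u^*\in H_k$.

Let $x$ be any other element of $H_k$. As $x\not\ge re_k$, we have $x=u^*$ for some nonzero $u\ge0$ not in $H_{k-1}$. Write $u=p+q$, with $p$ and $q$ nonzero nonnegative vectors in $\Lambda_{k-1}$. Then $p^*+q^*$ is $x$ or $x+re_k$. The first case is excluded by the minimality of $x$. Decomposing $p^*$ and $q^*$ into elements of $H_k$, we obtain

$$x+re_k=z^1+\cdots+z^l. \tag{19}$$

The projection of each $z^i$ is at most $p$ or at most $q$. Hence it is at most $u$, and $\|z^i\|<\|x\|$. Since $x$ is minimal, it follows that $z^i_k\ge x_k+1$. Comparing last components in (19) gives

$$l(x_k+1)\le x_k+r\le r(x_k+1),$$

and so $l\le r$. ∎

**THEOREM 5.** *The Hilbert basis of a simplicial cone with denominator $d$ can be found in time $(N+1)^{d+2}$ times a polynomial in $d$ and the input size. Both* (F) *and* (T) *can be solved in time $M^{O(d)}$.*

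*Proof.* We compute $H_1,\dots,H_n$ in turn. By Proposition 4,

$$|H_1|\le\cdots\le|H_n|=N. \tag{20}$$

At each stage, the number $r$ and the lifts $u^*$ are found in polynomial time from a Hermite normal form [12].

To find $H_k$, start with the set $Z$ consisting of $re_k$ and the lifts of the vectors in $H_{k-1}$. Call a nonzero vector $z\ge0$ a *candidate* if $z+re_k$ is a sum of at most $r$ vectors from $Z$, and $z\not\ge h$ for all $h\in Z$. As long as there are candidates, add to $Z$ one for which $\|z\|$ is smallest.

We show that $Z\subseteq H_k$ throughout, and that the process ends with $Z=H_k$. Initially $Z\subseteq H_k$. If $Z=H_k$, there is no candidate. Otherwise, choose $x\in H_k\setminus Z$ with $\|x\|$ smallest. By Proposition 4, $x$ is a candidate. Let $z$ be the candidate that is added. Then $z\ge x'$ for some $x'\in H_k$, and $x'\notin Z$. Therefore

$$\|z\|\le\|x\|\le\|x'\|\le\|z\|. \tag{21}$$

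So $z$ and $x'$ have the same projection. Since $z\not\ge re_k$, both have last component less than $r$. Hence $z=x'\in H_k$.

By (20), each stage adds at most $N$ vectors. Each search for a candidate examines at most $(N+1)^d$ sums, and compares each of them with at most $N$ vectors. All vectors in $Z$ have components at most $d$. This proves the bound for (F).

For (T), find the extreme rays by linear programming and run the same algorithm. If $|Z|$ ever exceeds the number of rows of $A$, stop: by (20), the system is not t.d.i. Otherwise, check whether each vector of the Hilbert basis is a row of $A$. ∎

A bound on $d$ does not bound the determinant of the generators, which may be $2^{n-1}$ already for $d=2$. Theorem 5 can also be applied at each vertex of a full-dimensional simple polytope whose normal cones have denominator at most $d$. By the construction in [17, Theorem 2], this gives the minimal t.d.i. system of the polytope in time $M^{O(d)}$ per vertex.

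For cones with $d\le\log N$, Theorem 5 gives time $M^{O(\log M)}$, which matches (15) up to a factor $O((\log\log M)^2)$ in the exponent. In particular, (T) is not co-NP-hard on this class unless every problem in NP can be solved in quasi-polynomial time. We do not know whether (F) and (T) can be solved in time quasi-polynomial in $M$ when the denominator is unrestricted.

## REFERENCES

1. A. Barvinok and K. Woods, Short rational generating functions for lattice point problems, *J. Amer. Math. Soc.* 16:957–979 (2003).
2. W. Bruns and B. Ichim, Normaliz: algorithms for affine monoids and rational cones, *J. Algebra* 324:1098–1113 (2010).
3. W. Bruns, R. Sieg, and C. Söger, The subdivision of large simplicial cones in Normaliz, arXiv:1605.07440 (2016).
4. W. Cook, L. Lovász, and A. Schrijver, A polynomial-time test for total dual integrality in fixed dimension, *Math. Programming Study* 22:64–69 (1984).
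5. G. Ding, L. Feng, and W. Zang, The complexity of recognizing linear systems with certain integrality properties, *Math. Programming* 114:321–334 (2008).
6. A. Durand, M. Hermann, and L. Juban, On the complexity of recognizing the Hilbert basis of a linear Diophantine system, *Theoret. Comput. Sci.* 270:625–642 (2002).
7. F. R. Giles and W. R. Pulleyblank, Total dual integrality and integer polyhedra, *Linear Algebra and Appl.* 25:191–196 (1979).
8. R. Hemmecke, On the computation of Hilbert bases and extreme rays of cones, arXiv:math/0203105 (2002).
9. M. Henk and R. Weismantel, On Hilbert bases of polyhedral cones, Preprint SC 96-12, Konrad-Zuse-Zentrum, Berlin, 1996.
10. M. Hochster, Rings of invariants of tori, Cohen–Macaulay rings generated by monomials, and polytopes, *Ann. of Math.* 96:318–337 (1972).
11. R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63:512–530 (2001).
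12. R. Kannan and A. Bachem, Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix, *SIAM J. Comput.* 8:499–507 (1979).
13. R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, New York, 1972, pp. 85–103.
14. L. Khachiyan, E. Boros, K. Elbassioni, V. Gurvich, and K. Makino, On the complexity of some enumeration problems for matroids, *SIAM J. Discrete Math.* 19:966–984 (2005).
15. E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, *SIAM J. Comput.* 9:558–565 (1980).
16. J. Pap, Recognizing conic TDI systems is hard, *Math. Programming* 128:43–48 (2011).
17. A. Schrijver, On total dual integrality, *Linear Algebra and Appl.* 38:27–32 (1981).
18. C. A. Tovey, A simplified NP-complete satisfiability problem, *Discrete Appl. Math.* 8:85–89 (1984).
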